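# Robust PERT Scheduling with Budgeted Uncertainty, Accuracy and Model Size

Claude

*Autonomous unpublished manuscript*

**Keywords.** Robust PERT scheduling, budgeted uncertainty, dynamic programming, extended formulations, lower bounds

## Abstract

Minoux computes the worst-case duration of a PERT network with $m$ arcs, when at most $\Gamma$ tasks deviate, by a recursion storing $\Gamma+1$ numbers per task. The recursion also gives a linear program with $O(m\Gamma)$ inequalities. We study how far the factor $\Gamma$ can be reduced when a small relative error $\varepsilon$ is tolerated, and obtain three different answers.

For forward (max,+) recursions there is almost no gain: on chains of length exponential in $\Gamma^2$, most tasks need at least $(1-6\varepsilon)\Gamma-3$ numbers. If the recursion may also take weighted averages, then $O(\min\{\Gamma,1/\varepsilon^2\})$ numbers per task suffice on every network, and this order is necessary on the same chains. In particular, the worst-case duration can be approximated deterministically in $O(m/\varepsilon^2)$ operations, whatever the budget.

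Linear programs do better still. Every network has a formulation, linear in the task durations, with at most $53\,m\min\{\Gamma,1/\varepsilon\}$ inequalities. For each fixed $\gamma>0$, this is worst-case optimal up to a constant factor when $m$ is large, $\varepsilon$ is small, $\Gamma\le m/4$ and $\min\{\Gamma,1/\varepsilon\}\le m^{1-\gamma}$. The lower bounds use no complexity assumption.

## 1 Introduction

In the budgeted model of Bertsimas and Sim (2004), at most $\Gamma$ coefficients of a constraint leave their nominal values. One attraction of the model is that the size of the robust counterpart does not depend on $\Gamma$.

Minoux (2007) applied the same uncertainty set to the right-hand side of a two-stage problem, namely PERT scheduling. He explained why the dualization of Bertsimas and Sim does not carry over, and solved the problem by a recursion in $O(m\Gamma)$ operations. This recursion has become a building block in robust project scheduling. It is used as a subroutine by Bendotti et al. (2021), and Bold and Goerigk (2021) use a corresponding system of constraints with $\Gamma+1$ copies of the network.

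The usual ways of accelerating such recursions lose accuracy at every task, so their cost depends on the number $n$ of nodes. For the closely related restricted shortest path problem, the rounding scheme of Hassin (1992) has a factor $mn$ in its running time. Allowing an error in both criteria, Ashvinkumar, Bernstein and Karczmarz (2025) obtain $\tilde O(n^2)$ and $\tilde O(mn^{3/5})$ time on directed graphs for fixed accuracy.

On the negative side, Kociumaka and Polak (2023) showed that the analogous exact recursion for hop-bounded shortest paths is essentially optimal under the APSP or min-plus convolution hypothesis. Both hypotheses have since been refuted by Alman and Vassilevska Williams (2026). For robust PERT scheduling, we know of no earlier approximation scheme or formulation with cost $O(m)$ at every fixed accuracy, and of no unconditional lower bound growing with $\Gamma$.

The present paper gives upper and lower bounds in three models, defined in Section 2.

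| Model | Quantity measured | Upper bound | Lower bound |
|---|---|---|---|
| Forward (max,+) recursion | entries per task | $\Gamma+1$ (Minoux) | $(1-6\varepsilon)\Gamma-3$ |
| Forward recursion with averages | entries per task | $O(\min\{\Gamma,\varepsilon^{-2}\})$ | $\Omega(\min\{\Gamma,\varepsilon^{-2}\})$ |
| Linear formulation | inequalities | $53\,m\min\{\Gamma,\varepsilon^{-1}\}$ | $\Omega_\gamma(m\min\{\Gamma,\varepsilon^{-1},m^{1-\gamma}\})$ |

The upper bounds hold on all networks for $0<\varepsilon\le1$. The first two lower bounds hold for $\varepsilon\le1/8$ on exponentially long chains, so they concern table sizes that do not grow with $n$. The third holds on explicit networks for large $m$, small $\varepsilon$ and $\Gamma\le m/4$. Recursions are treated in Section 3 and linear formulations in Section 4.

## 2 Recursions and linear formulations for robust PERT scheduling

Let $N$ be a circuitless network with $m\ge1$ arcs. Its tasks $1,\dots,n$ are numbered in topological order, and each lies on a path from $1$ to $n$. Thus $n-1\le m$. Task $n$ is a dummy. Every other task $j$ has a nominal duration $d_j\ge0$ and a possible deviation $\Delta_j\ge0$. The budget $\Gamma$ is a positive integer.

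A *marked path* $\sigma=(\pi,S)$ ending at $i$ consists of a path $\pi$ from $1$ to $i$ and a set $S$ of tasks of $\pi$ other than $i$. Its length is

$$\ell(\sigma)=\sum_{j\in\pi,\ j\ne i}d_j+\sum_{j\in S}\Delta_j .$$

The *robust duration* $R=R(d,\Delta)$ is the largest length of a marked path ending at $n$ with $|S|\le\Gamma$. Minoux obtains $R=v[n,\Gamma]$ from $v[1,k]=0$ and

$$v[i,k]=\max_{j\in Pred[i]}\max\{v[j,k]+d_j\ ;\ v[j,k-1]+d_j+\Delta_j\},\tag{1}$$

where the second term is omitted for $k=0$.

Write $x^+=\max\{x,0\}$. By keeping only the $\Gamma$ largest deviations of $S$, we see that every marked path ending at $n$ satisfies

$$\ell(\pi,S)\le R+\frac R\Gamma\,(|S|-\Gamma)^+ .\tag{2}$$

**Definition 1.** A *forward recursion* assigns a finite table $w[i,\cdot]$ to each task, with $w[1,\cdot]=0$. Each entry $w[i,r]$ with $i>1$ is the maximum of a nonempty finite list of expressions

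$$\sum_{r'}P_{r'}\,w[j,r']+d_j+\alpha\Delta_j+\beta ,\tag{3}$$

where $j\in Pred[i]$, $P$ is a probability vector, $0\le\alpha\le1$ and $\beta\in\mathbb R$. One entry of the last table is the output. The recursion is *pure* if every $P$ is a unit vector.

It has *accuracy $\varepsilon$ at scale $\lambda>0$* if its output is within $\varepsilon\lambda$ of $R$ for all data with $R\le\lambda$. The lists may vary from entry to entry and may depend on $N,\Gamma,\varepsilon,\lambda$, but not on $d,\Delta$.

Pure recursions are the (max,+) recursions of the table above, and (1) is an example. A recursion with relative error $\varepsilon$ on all data has accuracy $\varepsilon$ at every scale.

**Definition 2.** An *$\varepsilon$-formulation* for $(N,\Gamma)$ is a system of linear equations and inequalities, with real coefficients, in $d,\Delta,T$ and auxiliary variables, such that:

- every solution satisfies $d,\Delta\ge0$ and $T\ge R(d,\Delta)$;
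- every $(d,\Delta,T)$ with $d,\Delta\ge0$ and $T\ge(1+\varepsilon)R(d,\Delta)$ extends to a solution.

Its *size* is the number of its inequalities.

Treating $d$ and $\Delta$ as variables allows the system to be inserted into a two-stage model in which durations depend linearly on first-stage decisions. Minimizing $T$ then gives a guaranteed termination date within a factor $1+\varepsilon$ of the best one.

Replacing the maxima in (1) by inequalities gives a $0$-formulation of size at most $m(2\Gamma+3)+1\le6m\Gamma$, sign constraints included.

## 3 Forward recursions

### 3.1 A recursion whose tables do not grow with the budget

We replace the budget by $K$ units, and let each deviation use up one unit with probability $p=K/\Gamma$. Random counters of this kind go back to Erlang's method of stages and to Morris (1978). Here we compute expectations instead of sampling, so the method is deterministic.

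Let $1\le K\le\Gamma$ be an integer and let $\lambda\ge R$. Put $w[1,\cdot]=0$ and, for $i>1$ and $1\le r\le K$,

$$\begin{aligned}
w[i,0]&=\max_{j\in Pred[i]}\max\{w[j,0]+d_j\ ;\ w[j,0]+d_j+\Delta_j-\lambda/\Gamma\},\\
w[i,r]&=\max_{j\in Pred[i]}\max\{w[j,r]+d_j\ ;\ (1-p)w[j,r]+p\,w[j,r-1]+d_j+\Delta_j\}.
\end{aligned}\tag{4}$$

**Proposition 1:** $|w[n,K]-R|\le\lambda/(2\sqrt K)$.

**Proof:** Let $\nu_r$ be the number of independent trials, each successful with probability $p$, needed to obtain $r$ successes, with $\nu_0=0$. Conditioning on the first trial gives, for $r\ge1$ and bounded $f$,

$$\mathbb E f(\nu_r-1)=(1-p)\,\mathbb E f(\nu_r)+p\,\mathbb E f(\nu_{r-1}).\tag{5}$$

For a marked path $\sigma=(\pi,S)$ and an integer $k\ge0$, put $\ell_k(\sigma)=\ell(\sigma)-(\lambda/\Gamma)(|S|-k)^+$. We claim that

$$\max_\sigma\ \mathbb E\,\ell_{\nu_r}(\sigma)\ \le\ w[i,r]\ \le\ \mathbb E\max_\sigma\ \ell_{\nu_r}(\sigma),\tag{6}$$

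where $\sigma$ ranges over all marked paths ending at $i$. For $i=1$ all three terms vanish.

Extend a marked path $\sigma$ ending at $j$ along an arc $(j,i)$. The value of $\ell_k$ on the extension is:

- $\ell_k(\sigma)+d_j$, if $j$ is left unmarked;
- $\ell_{k-1}(\sigma)+d_j+\Delta_j$, if $j$ is marked and $k\ge1$;
- $\ell_0(\sigma)+d_j+\Delta_j-\lambda/\Gamma$, if $j$ is marked and $k=0$.

Each expression in (4) corresponds to one arc and one decision on marking. Apply the induction hypothesis at $j$, using (5) for $f(k)=\ell_k(\sigma)$ and for $f(k)=\max_\sigma\ell_k(\sigma)$. This shows that the expression lies between the two sides of (6), with the maxima restricted to the corresponding extensions. Taking the maximum over the expressions proves (6).

Now let $i=n$. By (2) and $\lambda\ge R$, every marked path has $\ell_k\le R+(\lambda/\Gamma)(k-\Gamma)^+$. A marked path attaining $R$ within the budget has $\ell_k\ge R-(\lambda/\Gamma)(\Gamma-k)^+$.

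The variable $\nu_K$ has mean $\Gamma$ and variance $K(1-p)/p^2\le\Gamma^2/K$. Hence

$$\mathbb E(\nu_K-\Gamma)^+=\mathbb E(\Gamma-\nu_K)^+=\tfrac12\,\mathbb E|\nu_K-\Gamma|\le\frac{\Gamma}{2\sqrt K},$$

and the result follows from (6). ∎

Using either (1) or (4), we thus obtain accuracy $\varepsilon$ with $\min\{\Gamma,\lceil1/(4\varepsilon^2)\rceil\}+1$ entries per task. A suitable scale can be found in one further pass.

**Proposition 2:** For $0<\varepsilon\le1$, a number in $[R,(1+\varepsilon)R]$ can be computed deterministically with $O(m\min\{\Gamma,\varepsilon^{-2}\})$ arithmetic operations and comparisons.

**Proof:** Let $\kappa=1-1/(2\Gamma)$, $u_1=0$ and

$$u_i=\max_{j\in Pred[i]}\max\{u_j+d_j\ ;\ \kappa u_j+d_j+\Delta_j\}.$$

Then $u_n$ is the largest discounted length of a marked path ending at $n$. Here the duration of a task is multiplied by $\kappa^k$, where $k$ is the number of marked tasks after it.

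Since $\kappa^\Gamma\ge1/2$, we have $u_n\ge R/2$. For an upper bound, group the tasks of a marked path according to $t=\lfloor k/\Gamma\rfloor$. Each group contains at most $\Gamma$ marked tasks, so its total duration is at most $R$. Its discount factors are at most $e^{-t/2}$. Therefore $u_n\le R/(1-e^{-1/2})\le3R$.

Take $\lambda=2u_n\in[R,6R]$ and $K=\lceil6/\varepsilon\rceil^2$. If $K>\Gamma$, use (1). Otherwise return $w[n,K]+\lambda/(2\sqrt K)$, which lies in $[R,(1+\varepsilon)R]$ by Proposition 1. ∎

To illustrate (4), consider the seven-task network of Minoux (2007). Its arcs are $(1,2)$, $(1,3)$, $(2,3)$, $(2,5)$, $(2,6)$, $(3,4)$, $(3,7)$, $(4,5)$, $(5,7)$, $(6,7)$, and $d=\Delta=(2,4,3,4,4,8)$. For $\Gamma=3$ one has $R=29$. With $\lambda=30$ and $K=1$ we obtain, to two decimals:

| | $i=2$ | $i=3$ | $i=4$ | $i=5$ | $i=6$ | $i=7$ |
|---|---|---|---|---|---|---|
| $r=0$ | 2 | 6 | 9 | 13 | 6 | 17 |
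| $r=1$ | 4 | 11.33 | 15.56 | 21.37 | 11.33 | 26.58 |

The output becomes $27.98$ for $K=2$ and $29$ for $K=3$.

### 3.2 Lower bounds on the size of the tables

We next show that averaging is needed to remove $\Gamma$, and that the exponent 2 cannot be improved. Related facts are known for counters: the Erlang law is the least variable phase-type law of a given order (Aldous and Shepp 1987), and deterministic approximate counting needs many states (Wang 2025). In our setting the rule may change at every task and may also maximize over many alternatives.

**Proposition 3:** Let $0<\varepsilon\le1/8$, and consider a forward recursion of accuracy $\varepsilon$, at some scale, on the chain $1\to2\to\dots\to n$. Suppose that at least $\Gamma\,2^{2\Gamma^2+1}$ of the tasks $1,\dots,n-1$ have tables with at most $K$ entries. Then

$$K\ge\min\Big\{\frac\Gamma4,\ \frac1{512\,\varepsilon^2}\Big\}-3 .$$

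If the recursion is pure, then $K\ge(1-6\varepsilon)\Gamma-3$.

**Proof:** Choose the unit of time so that $\lambda=\Gamma$, and put $\delta=\varepsilon\Gamma$ and $I=\{1,\dots,n-1\}$. For $U\subseteq I$, let $w^U$ denote the tables obtained when $d=0$ and $\Delta$ is the indicator vector of $U$. The output is then within $\delta$ of $\min\{|U|,\Gamma\}$. Define

$$c_t(r)=w^I[t,r]-w^\emptyset[t,r].$$

This is nonnegative because the expressions (3) are monotone.

*Choice of the deviating tasks.* Round the numbers $c_t(r)$ down to multiples of $1/\Gamma$. Let $A_t$ be the set of rounded values at task $t$ that lie in $[0,2\Gamma]$. There are at most $2^{2\Gamma^2+1}$ possible sets. Hence there are tasks $t_1<\dots<t_\Gamma$ in $I$ with the same set $A$, where $|A|\le K$. Put $S=\{t_1,\dots,t_\Gamma\}$.

*A random walk through the tables.* For each entry, fix an expression attaining the maximum on input $S$. Let $r_n$ be the output entry. For $t=n-1,\dots,1$, draw $r_t$ from the vector $P$ of the expression fixed at $(t+1,r_{t+1})$, and let $\alpha_t,\beta_t$ be the other coefficients of that expression. Write $\mathbb E_t$ for expectation conditional on $r_n,\dots,r_t$. For any $U$, put

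$$\rho_t^U=w^U[t+1,r_{t+1}]-\big(\mathbb E_{t+1}w^U[t,r_t]+\alpha_t\mathbf 1_{t\in U}+\beta_t\big).$$

Then $\rho_t^U\ge0$ and $\rho^S_t=0$. By telescoping, the output on input $U$ equals $\mathbb E\sum_t(\rho_t^U+\alpha_t\mathbf 1_{t\in U}+\beta_t)$. Subtracting the output for $S$ from those for $I$ and $\emptyset$ gives

$$\mathbb E\Big[\sum_t\rho^I_t+\sum_{t\notin S}\alpha_t\Big]\le2\delta,\qquad
\mathbb E\Big[\sum_t\rho^\emptyset_t+\sum_{t\in S}(1-\alpha_t)\Big]\le2\delta.\tag{7}$$

Let $Z_t=c_t(r_t)-|S\cap\{1,\dots,t-1\}|$. Then $Z_1=0$, $|Z_n|\le2\delta$, and

$$\xi_t:=\mathbb E_{t+1}Z_t-Z_{t+1}=\mathbf 1_{t\in S}-\alpha_t-\rho_t^I+\rho_t^\emptyset .$$

By (7), the sum $\Xi=\sum_t|\xi_t|$ has expectation at most $4\delta$. Since $Z_1=0$, we have $|Z_t|\le\mathbb E_t\Xi$. Doob's maximal inequality shows that the event

$$\mathcal G=\{|Z_t|\le8\delta\text{ for all }t\}$$

has probability at least $1/2$.

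*Small tables force large jumps.* Put $\tau_0=1$, $\tau_\Gamma=n$, and $\tau_k=t_{k+1}$ for $0<k<\Gamma$. Let

$$X_k=c_{\tau_k}(r_{\tau_k})=k+Z_{\tau_k},\qquad \zeta_k=Z_{\tau_k}-Z_{\tau_{k-1}}=X_k-X_{k-1}-1 .$$

Let $\hat X_k$ be the rounded value of $X_k$. On $\mathcal G$ we have $0\le X_k\le2\Gamma$, so $\hat X_k\in A$ for $0<k<\Gamma$.

Call $k\ge1$ a *record* if $\hat X_k$ exceeds all earlier rounded values. On $\mathcal G$ there are at most $\min\{K+1,\Gamma\}$ records. As $\hat X_0=0$, the increments $\hat X_k-\hat X_{k-1}$ at the records sum to at least $\hat X_\Gamma$. Also $X_\Gamma\ge\Gamma-2\delta$, and undoing the rounding costs at most $(\Gamma+1)/\Gamma\le2$. Therefore

$$\sum_{k\text{ a record}}\zeta_k\ \ge\ \Gamma-2\delta-K-3\qquad\text{on }\mathcal G.\tag{8}$$

**Case 1:** *the recursion is pure.* The walk is deterministic, so $\mathcal G$ holds and $\sum_k|\zeta_k|\le\Xi\le4\delta$. Now (8) gives $K\ge\Gamma-6\delta-3$.

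**Case 2:** *the recursion is arbitrary.* We bound the sum of squared jumps by a standard argument from martingale theory (compare Burkholder 1966). Put $a=8\delta$, and let $F(z)=z^2$ for $|z|\le a$ and $F(z)=2a|z|-a^2$ otherwise. This function is convex and $|F'|\le2a$. Thus

$$F(Z_{\tau_{k-1}})-F(Z_{\tau_k})\ \ge\ -F'(Z_{\tau_k})\,\zeta_k+\mathbf 1_{\mathcal G}\,\zeta_k^2 .$$

The left sides sum to $-F(Z_n)\le0$. Moreover $\sum_k\mathbb E|\mathbb E_{\tau_k}\zeta_k|\le\mathbb E\,\Xi\le4\delta$. Taking expectations, we obtain

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_k\zeta_k^2\Big]\le2a\cdot4\delta=64\delta^2 .$$

Some outcome in $\mathcal G$ therefore has $\sum_k\zeta_k^2\le128\delta^2$. For this outcome, (8) and the Cauchy–Schwarz inequality give

$$\Gamma-2\delta-K-3\le\delta\sqrt{128(K+1)} .$$

If $K<\Gamma/4-3$, the left side is at least $\Gamma/2$, and hence $K+1\ge1/(512\varepsilon^2)$. ∎

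## 4 Linear programming formulations

### 4.1 A formulation with $O(m/\varepsilon)$ inequalities

By Proposition 3, writing a forward recursion as a linear program cannot in general improve on the order $m\min\{\Gamma,\varepsilon^{-2}\}$. We now give a smaller formulation.

We place the number of deviations on a circle and replace each table by a trigonometric polynomial of degree $O(1/\varepsilon)$. Restricting value functions to a subspace is an idea of Schweitzer and Seidmann (1985). Our subspace is invariant under shifts, so a deviation is represented exactly and no error accumulates along a path. It also turns out to be enough to impose the constraints at $O(1/\varepsilon)$ points.

Let $0<\varepsilon\le1$ and $D=\lceil4\pi/\varepsilon\rceil-2$. Put $\theta_l=2\pi l/(2D+1)$ for $l=0,\dots,2D$. All functions below are real and $2\pi$-periodic, and

$$(f*g)(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}f(t)\,g(\theta-t)\,dt .$$

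Let $\varphi$ be the periodic function with $\varphi(\theta)=|\theta|/\pi$ on $[-\pi,\pi]$.

We use the Fejér–Korovkin kernel (Korovkin 1960). With $\omega=\pi/(D+2)$ and $a_s=\sin s\omega$, it is

$$J(t)=\Big|\sum_{s=1}^{D+1}a_se^{\mathrm ist}\Big|^2\Big/\sum_{s=1}^{D+1}a_s^2 .$$

This is a nonnegative trigonometric polynomial of degree $D$ and mean 1. We need two of its properties.

First, $a_{s-1}+a_{s+1}=2a_s\cos\omega$ and $a_0=a_{D+2}=0$. It follows that $\mathbb E\cos t=\cos\omega$ when $t$ has density $J/2\pi$ on $[-\pi,\pi]$. Hence

$$\mathbb E|t|\le\pi\sqrt{\mathbb E\sin^2(t/2)}=\pi\sin(\omega/2)\le\pi\varepsilon/8 .$$

So a function $f$ with Lipschitz constant $T/\pi$ satisfies

$$|J*J*f-f|\le\varepsilon T/4 .\tag{9}$$

Second, averaging over the points $\theta_l$ gives the exact mean of every trigonometric polynomial of degree at most $2D$. For $f$ of degree at most $D$, this yields

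$$(J*f)(\theta)=\frac1{2D+1}\sum_lf(\theta_l)\,J(\theta-\theta_l).\tag{10}$$

In particular, if such an $f$ is nonnegative at the points $\theta_l$, then $J*f$ is nonnegative everywhere.

The auxiliary variables of our formulation are the coefficients of trigonometric polynomials $y_1,\dots,y_n$ of degree at most $D$. The constraints are:

$$\text{(F)}\qquad\begin{aligned}
&y_1=T\,(J*\varphi)\\
&y_i(\theta_l)\ge y_j(\theta_l)+d_j&&\text{for all arcs }(j,i)\text{ and all }l\\
&y_i(\theta_l)\ge y_j(\theta_l+\pi/\Gamma)+d_j+\Delta_j-T/\Gamma&&\text{for all arcs }(j,i)\text{ and all }l\\
&(J*y_n)(0)\le(1-\varepsilon/4)\,T\\
&d\ge0,\quad\Delta\ge0,\quad T\ge0 .
\end{aligned}$$

**Proposition 4:** For $0<\varepsilon\le1$, (F) is an $\varepsilon$-formulation with $O(n/\varepsilon)$ variables and at most $53m/\varepsilon$ inequalities. Consequently every network has an $\varepsilon$-formulation of size at most $53\,m\min\{\Gamma,1/\varepsilon\}$.

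**Proof:** All constraints are linear. The number of inequalities is at most

$$2m(2D+1)+2m+2\le16\pi m/\varepsilon+2\le53m/\varepsilon .$$

Consider a solution of (F), and put $\tilde y_i=J*y_i$. Convolution with $J$ commutes with shifts and preserves constants. By (10), the functions $\tilde y_i$ satisfy both arc inequalities at *every* $\theta$.

Take a marked path $\sigma$ ending at $n$ with $k\le\Gamma$ marked tasks. Apply the arc inequalities backwards along it, starting from $\theta=0$. This gives

$$\tilde y_n(0)\ \ge\ \ell(\sigma)-Tk/\Gamma+T\,(J*J*\varphi)(\pi k/\Gamma)\ \ge\ \ell(\sigma)-\varepsilon T/4 ,$$

where we used (9) and $\varphi(\pi k/\Gamma)=k/\Gamma$. The terminal constraint now implies $\ell(\sigma)\le T$. Hence $R\le T$.

Conversely, let $d,\Delta\ge0$ and $T\ge(1+\varepsilon)R$. Define

$$Y_i(\theta)=\max_\sigma\big\{\ell(\sigma)-Tk(\sigma)/\Gamma+T\varphi(\theta+\pi k(\sigma)/\Gamma)\big\},$$

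where $\sigma$ ranges over all marked paths ending at $i$, and its number $k(\sigma)$ of marked tasks is unrestricted. Then $Y_1=T\varphi$, each $Y_i$ has Lipschitz constant $T/\pi$, and the $Y_i$ satisfy both arc inequalities at every $\theta$. Since $J\ge0$, the polynomials $y_i=J*Y_i$ satisfy the first three lines of (F).

We also have $Y_n(0)\le R$. Indeed, a path with $k\le\Gamma$ marked tasks contributes exactly its length. A path with $k>\Gamma$ contributes at most $\ell(\sigma)-T(k/\Gamma-1)$, which is at most $R$ by (2). Finally $R\le(1-\varepsilon/2)T$, so (9) gives

$$(J*y_n)(0)\le R+\varepsilon T/4\le(1-\varepsilon/4)\,T .$$

For the last assertion, use the smaller of (F) and the exact formulation of Section 2. ∎

**Remark 1:** The coefficients of (F) are in general irrational, and its rows are not all sparse. If the values $y_j(\theta_l)$ and $y_j(\theta_l+\pi/\Gamma)$ are introduced as variables, the system has $O(m/\varepsilon+n/\varepsilon^2)$ nonzero coefficients.

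### 4.2 A matching lower bound

**Proposition 5:** For every $0<\gamma<1$ there are $c_\gamma,\varepsilon_\gamma,m_\gamma>0$ with the following property. For all integers $m\ge m_\gamma$ and $1\le\Gamma\le m/4$, and all $0\le\varepsilon\le\varepsilon_\gamma$, there is a network with at most $m$ arcs on which every $\varepsilon$-formulation has size at least

$$c_\gamma\,m\,\min\{\Gamma,\ 1/\varepsilon,\ m^{1-\gamma}\}.$$

Here $1/0=\infty$.

We follow the factorization method of Yannakakis (1991). The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the unique disjointness matrix of Fiorini et al. (2015), shifted as in Braun et al. (2015), and bound its nonnegative rank by a separating functional as in Rothvoss (2017). To lose only a constant factor, we need a bound proportional to the number of rows.

**Lemma 1:** For every integer $q\ge2$ there is $b_q>0$ with the following property. For any family $\mathcal E$ of distinct $q$-element subsets of a finite set $E$, the matrix

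$$W(e,Z)=\frac1{4q}+(1-|e\cap Z|)^2\qquad(e\in\mathcal E,\ Z\subseteq E)$$

has nonnegative rank at least $b_q|\mathcal E|$.

**Proof:** Choose $Z\subseteq E$ uniformly at random. Let $\psi_e(Z)$ equal $1$ if $|e\cap Z|=0$, equal $-2$ if $|e\cap Z|=1$, and equal $0$ otherwise. Then

$$\mathbb E[\psi_e\,W(e,\cdot)]=2^{-q}\Big(1+\frac1{4q}-\frac{2q}{4q}\Big)\ge2^{-q-1}.\tag{11}$$

We claim that there is a constant $C_q$ such that, for every subfamily $\mathcal U\subseteq\mathcal E$,

$$\mathbb E\Big(\sum_{e\in\mathcal U}\psi_e\Big)^+\le C_q .\tag{12}$$

A *sunflower* is a family whose pairwise intersections all equal the same set, called its core. We regard a single set as a sunflower with empty core.

Consider a sunflower with $t$ members. If $Z$ meets the core, then all its $\psi_e$ are nonpositive. Conditionally on $Z$ missing the core, they are independent and lie in $[-2,1]$. Their mean is $2^{-j}(1-2j)\le-2^{-q}$, where $j\ge1$ is the number of elements of a member outside the core. By Hoeffding's inequality, the positive part of their sum has expectation at most $t\,e^{-\mu t}$, where $\mu=2\cdot4^{-q}/9$.

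The lemma of Erdős and Rado (1960) states that any family of more than $q!\,t^q$ distinct $q$-element sets contains a sunflower with $t+1$ members. Partition $\mathcal U$ by repeatedly removing a largest sunflower. When a sunflower with exactly $t$ members is first chosen, at most $q!\,t^q$ sets are present. So at most $q!\,t^{q-1}$ parts have $t$ members. This proves (12) with

$$C_q=q!\sum_{t\ge1}t^qe^{-\mu t}<\infty .$$

Now let $f(e)g(Z)$ be a term in a nonnegative decomposition of $W$. The entries of $W$ are at most $q^2$, so we may scale the factors to have $0\le f\le1$ and $0\le g\le q^2$. With $\mathcal U=\{e:\mathbb E[\psi_eg]>0\}$, inequality (12) gives

$$\sum_ef(e)\,\mathbb E[\psi_eg]\le\mathbb E\Big[g\sum_{e\in\mathcal U}\psi_e\Big]\le q^2C_q .$$

Comparing with (11), we see that there are at least $2^{-q-1}|\mathcal E|/(q^2C_q)$ terms. ∎

The network below combines two devices from earlier reductions. Two chains force two indices to agree, as in Kociumaka and Polak (2023). Windows of a cyclic word cover all pairs of its letters, as in Lincoln, Vassilevska Williams and Williams (2018). We choose the durations so that the robust duration is only a constant times the number of index values, however large $\Gamma$ is. This makes the bound survive approximation.

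**Proof of Proposition 5:**

*Parameters.* Put $s=\lceil1/\gamma\rceil$, $q=2s+1$ and $\varepsilon_\gamma=1/(12q^3)$. Define

$$H=\min\{\Gamma,\varepsilon_\gamma/\varepsilon,m^{1-\gamma}\},\quad M=\lfloor H^{1/s}\rfloor,\quad h=M^s,\quad g=\lfloor\Gamma/h\rfloor,\quad Q=\Big\lfloor\frac m{6qM^{s+1}}\Big\rfloor .$$

Since $H\ge1$, we have $H/2^s\le h\le H$, $g\ge1$ and $\Gamma/g\le2h$. Also $(1-\gamma)(s+1)/s<1$. So, for $m$ large in terms of $\gamma$, we have $Q\ge1$ and hence $Q\ge m/(12qM^{s+1})$.

Fix an alphabet of $M$ letters, and list its words of length $s$ as $u_1,\dots,u_h$.

*The network.* There are two chains,

$$A_1\to\dots\to A_{gh}\qquad\text{and}\qquad B_{g+1}\to\dots\to B_{\Gamma+1}.$$

The initial task is $A_1$, and the terminal dummy is $B_{\Gamma+1}$. Between the chains we place $Q$ parallel copies of the following structure. Copy $c$ contains:

- a *junction* $(c,t,u)$ for each $0\le t\le q$ and each word $u$ of length $s$;
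- a *window* $(c,t,v)$ for each $1\le t\le q$ and each word $v$ of length $s+1$.

Window $(c,t,v)$ has one incoming arc, from the junction at level $t-1$ labelled by the first $s$ letters of $v$. It has one outgoing arc, to the junction at level $t$ labelled by the last $s$ letters. For $1\le a\le h$, we add the arcs $A_{ga}\to(c,0,u_a)$ and $(c,q,u_a)\to B_{ga+1}$.

The number of arcs is at most $2\Gamma+3qQM^{s+1}\le m$.

A path from the initial to the terminal task corresponds to a copy $c$ and a word $x_1\cdots x_{q+s}$. Let $u_a$ and $u_{a'}$ be the first and the last $s$ letters of this word. The path contains $\Gamma+g(a-a')$ chain tasks, not counting the dummy.

Call the path *cyclic* if $a=a'$, that is, if $x_{q+j}=x_j$ for $1\le j\le s$. Let $E=\{1,\dots,Q\}\times\mathbb Z_q\times\{1,\dots,M\}$. Identify a cyclic path with the $q$-element set

$$e=\{(c,\ t\bmod q,\ x_t):1\le t\le q\}\subseteq E .$$

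These sets are distinct. They form a family $\mathcal E$ with $|\mathcal E|=QM^q\ge mh/(12q)$.

*The durations.* For each $Z\subseteq E$ we define data $(d^Z,\Delta^Z)$. Chain tasks have nominal duration $0$ and deviation $2q/g$. All other tasks have deviation $0$, and their nominal durations are as follows.

- Junction $(c,0,u_a)$ has duration $q(h-a)$, and junction $(c,q,u_a)$ has duration $qa$. The other junctions have duration $0$.
- Window $(c,t,x_t\cdots x_{t+s})$ has duration $2s+z_t\big(1-2\sum_{j=1}^sz_{t+j}\big)$, where $z_i$ is the indicator of $(c,\ i\bmod q,\ x_i)\in Z$.

All durations are nonnegative.

On a given path, the largest total deviation allowed by the budget is $2q\Gamma/g-2q(a'-a)^+$. Adding the junctions, we obtain

$$2q\Gamma/g+qh-q|a-a'| .$$

The windows contribute at most $2sq+q$. On a cyclic path, each unordered pair of positions in $\mathbb Z_q$ occurs exactly once as $\{t,t+j\}$ with $1\le j\le s$. There the windows contribute exactly

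$$2sq+|e\cap Z|-2\binom{|e\cap Z|}2=2sq+1-(1-|e\cap Z|)^2 .$$

Put $T_0=2q\Gamma/g+qh+2sq+1$. A noncyclic path has worst-case length at most $T_0-1$. A cyclic path $e$, with its $\Gamma$ chain tasks marked, has length

$$\ell_e(d^Z,\Delta^Z)=T_0-(1-|e\cap Z|)^2 .\tag{13}$$

Thus $R(d^Z,\Delta^Z)\le T_0$ for all $Z$. Moreover $T_0\le5qh+q^2\le3q^2h$, so

$$\varepsilon T_0\le3q^2\varepsilon_\gamma=\frac1{4q}.$$

*The factorization.* Consider an $\varepsilon$-formulation with $L$ inequalities. For each $Z$, the point $(d^Z,\Delta^Z,T_0+1/(4q))$ extends to a solution. Fix one such solution.

For each $e\in\mathcal E$, the linear inequality $T-\ell_e(d,\Delta)\ge0$ holds at all solutions. By Farkas' Lemma, its left side agrees on the solution set with a nonnegative combination of the $L$ slacks and the constant $1$.

Evaluate this identity at the solution fixed for $Z$. By (13), the value is $W(e,Z)$. The multipliers depend only on $e$, and the slacks depend only on $Z$. Hence $W$ has nonnegative rank at most $L+1$, and Lemma 1 gives

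$$L+1\ \ge\ b_q\,\frac{mh}{12q}\ \ge\ \frac{b_q\,\varepsilon_\gamma}{12q\,2^s}\;m\,\min\{\Gamma,1/\varepsilon,m^{1-\gamma}\}.$$

A system of equations alone cannot satisfy Definition 2, so $L\ge1$ and $L\ge(L+1)/2$. ∎

### 4.3 Comparison with Bertsimas and Sim's approach

Minoux observed that the dualization used for rowwise uncertainty fails for robust PERT scheduling, because it would have to handle the maximization of a convex function. That observation leaves room for some other conversion into a small rowwise model.

Proposition 5 excludes such a conversion when the durations are kept as variables. A robust linear program with a Bertsimas–Sim set in each row can be dualized into an ordinary one. The number of inequalities obtained is linear in the total number of rows (sign constraints included) and uncertain coefficients. On the networks of Proposition 5 with $\varepsilon=0$ and $\Gamma\le m^{1-\gamma}$, any such model describing exactly the set

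$$\{(d,\Delta,T):\ d,\Delta\ge0,\ T\ge R(d,\Delta)\}$$

must therefore have $\Omega_\gamma(m\Gamma)$ rows and uncertain coefficients in total.

For any fixed tolerance, on the other hand, Proposition 4 recovers the main advantage of the rowwise model: its size is linear in that of the network and independent of the budget.

## 5 Conclusions

The factor $\Gamma$ in Minoux's solution can be replaced by $O(1/\varepsilon^2)$ in a recursion with averages, and by $O(1/\varepsilon)$ in a linear formulation. Within the ranges of Propositions 3 and 5, neither order can be improved, and a pure forward recursion must keep almost all of the original table.

Three questions remain open here. Our lower bounds concern the two models of Section 2, so they do not exclude an algorithm of another kind running in $O(m/\varepsilon)$ time. Proposition 3 uses exponentially long chains and does not settle the size of the tables when $n$ is polynomial in $\Gamma$. Finally, Proposition 5 loses a factor of up to $m^\gamma$ when both $\Gamma$ and $1/\varepsilon$ exceed $m^{1-\gamma}$.
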